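\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\ex}{\mathrm{ex}}
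\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\PD}{PD}

\title[Universality of sample stabilisations]{Universality of sample stabilisations\\ for maximum likelihood estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
B\'erczi, Hamilton, Reichenbach and Seigal use complete collineations to replace a degenerate sample for a directed Gaussian graphical model by a sample of full rank, called a stabilisation. We call a stabilisation exact if its estimated edge weights are maximum likelihood edge weights for the original sample. They show that in linear regression, when a maximum likelihood estimate (MLE) exists, every stabilisation is exact and gives the weights of minimal norm. We show that in general the weights given by exact stabilisations can form any semialgebraic set, up to affine isomorphism. This happens already for paths with alternating edge directions and samples that have an MLE. Deciding whether some stabilisation is exact is complete for the existential theory of the reals. By contrast, we characterise by linear algebra the samples for which every stabilisation is exact, answering a question of these authors, and we find all acyclic graphs to which their result on regression weights extends. Finally, we prove that the weights obtained in the limit of a vanishing perturbation always form a contractible set.
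\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the choice of an estimate in a directed Gaussian graphical model when the data do not determine one. The model is specified by a directed acyclic graph (DAG), and its parameters are a weight for each edge and a variance for each vertex. The weights are estimated by regressing each variable on its parents. We call the result a $\Lambda$-MLE. It is not unique when the observations of the parents of some vertex are linearly dependent.

B\'erczi, Hamilton, Reichenbach and Seigal \cite{BHRS} propose to make the choice with a complete collineation. A sample is a matrix $f\in\KK^{n\times m}$ recording $n\geq m$ observations of $m$ variables, where $\KK$ is $\RR$ or $\CC$. A complete collineation with first term $f$ gives rise to a matrix $f'$ with
\begin{equation}\label{eq:perturbation}
\im f'\perp \im f \qquad\text{and}\qquad \ker f'=(\ker f)^\perp .
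\end{equation}
The sum $f+f'$ is called a \emph{stabilisation} of $f$. It has full column rank, and hence a unique $\Lambda$-MLE. We say that the stabilisation is \emph{exact} if this $\Lambda$-MLE is also a $\Lambda$-MLE given $f$. We write $X_f^{\ex}$ for the space of exact stabilisations and $\Ecal_f$ for the set of their $\Lambda$-MLEs.

\medskip
\textbf{Why exact stabilisations?}
An exact stabilisation removes the ambiguity in the edge weights at no cost in their fit to the original data. The best possible behaviour occurs in linear regression, where the graph is a star with one child vertex. There, if an MLE given $f$ exists, all stabilisations are exact and $\Ecal_f$ consists of the $\Lambda$-MLE of minimal norm \cite[Theorem~1.3]{BHRS}. The authors expect this to fail for general DAGs and ask for counterexamples \cite[Section~9.1]{BHRS}. They also ask for which samples every stabilisation is exact, and whether exact and inexact stabilisations can coexist \cite[Question~1]{BHRS}.

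One might hope that a weaker form of the regression theorem survives. For instance, $\Ecal_f$ might always be convex, or connected, or contain a point given by a rational formula whenever it is non-empty. We show that no statement of this kind is true.

\medskip
\textbf{Main results.}
For odd $m$, let $\Pcal_m$ be the \emph{alternating path}
\[
1\to 2\leftarrow 3\to 4\leftarrow \cdots \to m-1\leftarrow m .
\]
It is a transitive DAG in which each vertex has at most two parents, and $\Pcal_3$ is a star. All results below hold for both choices of $\KK$.

\begin{theorem}\label{thm:sets}
Let $Z\subseteq\RR^d$ be any semialgebraic set. There are an odd integer $m$, a sample $f\in\RR^{m\times m}$ that has an MLE in the model on $\Pcal_m$, and an injective affine map $\iota\colon\RR^d\to\RR^{m-1}$ such that
\[
\Ecal_f=\iota(Z).
\]
If $Z$ is defined by polynomials with integer coefficients, then $f$ can be taken to have integer entries.
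\end{theorem}

The set $\Ecal_f$ is semialgebraic for every DAG and every sample. Theorem~\ref{thm:sets} therefore determines which sets occur, up to real affine isomorphism. Our second result concerns the exact stabilisations themselves and the difficulty of finding one. Let $U_k$ denote the group of linear isometries of $\KK^k$.

\begin{theorem}\label{thm:spaces}
The following hold for alternating paths and samples that have an MLE.
\begin{enumerate}[(a)]
\item Let $Z\subseteq\RR^d$ be the solution set of a system of polynomial equations and strict inequalities. There is a sample $f$ such that $X_f^{\ex}$ is homeomorphic to $Z\times\RR^N\times U_k$ for some $N$ and $k$.
\item Deciding whether an integer sample has an exact stabilisation is $\exists\RR$-complete, and in particular NP-hard.
\item For every real algebraic number $\theta$ there is an integer sample $f$ such that $\Ecal_f$ is a single point, and $\theta$ is one of its edge weights.
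\end{enumerate}
\end{theorem}

It is much easier to decide whether \emph{every} stabilisation is exact. Let $f_j$ be the columns of $f$, let $e_j$ be the standard basis vectors, and let $\lambda^+$ be the $\Lambda$-MLE given $f$ of minimal norm. Angle brackets denote linear spans. A \emph{child} is a vertex with at least one parent.

\begin{theorem}\label{thm:every}
Fix a DAG $\Gcal$.
\begin{enumerate}[(a)]
\item Every stabilisation of a sample $f$ is exact if and only if each child $i$ satisfies at least one of the conditions
\begin{equation}\label{eq:split}
\langle f_j: j\to i\rangle\cap\langle f_j: j\not\to i\rangle=0,
\end{equation}
\begin{equation}\label{eq:row}
e_i-\sum_{j\to i}\lambda^+_{ij}e_j\in(\ker f)^\perp .
\end{equation}
The second span in \eqref{eq:split} includes $f_i$.
\item Suppose that each child in $\Gcal$ is adjacent to all other vertices. Then, for every sample that has an MLE, every stabilisation has $\Lambda$-MLE equal to $\lambda^+$.
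\item For every other DAG, there is a sample with entries in $\{0,1\}$ that has an MLE but no exact stabilisation.
\end{enumerate}
\end{theorem}

Part (a) answers the first part of \cite[Question~1]{BHRS}, and Example~\ref{ex:five} answers the second. Parts (b) and (c) give the precise range of the regression theorem for edge weights.

Whether or not $f+f'$ is exact, the $\Lambda$-MLE given $f+\epsilon f'$ converges as $\epsilon\to0$ to a $\Lambda$-MLE given $f$ \cite[Proposition~8.1]{BHRS}. Let $\Lcal_f$ be the set of all these limits. It contains $\Ecal_f$. Our last result shows that Theorem~\ref{thm:sets} has no analogue for it.

\begin{theorem}\label{thm:limit}
For every DAG and every sample $f$, the set $\Lcal_f$ is contractible.
\end{theorem}

\medskip
\textbf{Related work.}
Existence and uniqueness of the MLE in DAG models are related to stability in invariant theory in \cite{AKRS,MRS}. Wang \cite{Wang} studies homotopy groups of stable loci, with DAG models as an application. The closest work to ours is \cite{BHRS}. Besides the regression theorem, it gives a test for the exactness of a single stabilisation (Proposition~6.1). It also gives two samples on $\Pcal_3$, neither having an MLE, for which $\Ecal_f$ is a line and the empty set respectively (Propositions~9.4 and~9.5).

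Encoding polynomial equations by small geometric configurations goes back to von Staudt. It underlies the universality theorem of Mn\"ev \cite{Mnev}; see \cite{SCM} for later results. Perles used Gale duality to transfer such configurations to polytopes \cite{Grunbaum}, and we use it to transfer them to samples. In Gaussian statistics, Boege \cite{Boege} proves that the consistency of conditional independence and dependence statements is $\exists\RR$-complete, and that witnesses can require any real algebraic number. Like that work, we compute with entries of a Gram matrix and use the remaining freedom to make it positive definite. In our setting there is no list of statements to choose. The graph is a path, and the equations have to be stored in the sample.

\medskip
\textbf{Organisation.}
Sections~\ref{sec:geometry} and~\ref{sec:statistics} collect background. Section~\ref{sec:inner} expresses exactness in terms of an inner product on the Gale dual of the sample. Theorems~\ref{thm:sets} and~\ref{thm:spaces} are proved in Section~\ref{sec:paths}, Theorem~\ref{thm:every} in Section~\ref{sec:every}, and Theorem~\ref{thm:limit} in Section~\ref{sec:limit}. Section~\ref{sec:outlook} identifies the part of \eqref{eq:perturbation} that causes universality.

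\section{Algebraic geometry preliminaries}\label{sec:geometry}

We recall what we need about semialgebraic sets and Gale duality.

\subsection{Semialgebraic sets}
A subset of $\RR^d$ is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial equations and inequalities. We always take $d\geq1$. Semialgebraic sets are locally contractible, and their projections are semialgebraic \cite{BCR}. The class $\exists\RR$ consists of the decision problems that reduce in polynomial time to the non-emptiness of a semialgebraic set given by integer polynomials. It contains NP, and the real solvability of a system of quadratic equations is complete for it \cite{SCM}.

For a matrix $A(z)$ with $r\geq1$ columns and entries in $\RR[z_1,\dots,z_d]$, put
\[
T_A=\{(z,y)\in\RR^d\times\RR_{>0}^r : A(z)y=0\}.
\]

\begin{lemma}[Semialgebraic sets from linear systems]\label{lem:linear}
Every semialgebraic set $Z\subseteq\RR^d$ is the projection to $\RR^d$ of some $T_A$. If $Z$ is given by a system of equations and strict inequalities, we can also arrange that $T_A$ is homeomorphic to $Z\times\RR_{>0}$. In both cases $A$ has integer coefficients if the polynomials defining $Z$ do.
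\end{lemma}

\begin{proof}
The negation of a condition $g=0$ or $h>0$ is a disjunction of conditions of these two types. Hence $Z$ is defined by a conjunction of clauses of the form
\[
g(z)=0\ \text{ or }\ h_1(z)>0\ \text{ or }\ \cdots\ \text{ or }\ h_l(z)>0 .
\]
Here several equations in one clause are combined by multiplying them, and $g=1$ if there are none. The clause holds if and only if
\[
g(z)\bigl(h_1(z)y_1+\dots+h_l(z)y_l-y_0\bigr)=0
\]
has a solution with all $y_j>0$. We use one such equation for each clause, with separate unknowns.

If $Z$ is given by the system $g_i=0$, $h_j>0$, we use instead the equations $g_i(z)y_0=0$ and $h_j(z)y_0=y_j$. A solution is determined by $z\in Z$ and $y_0>0$.
\end{proof}

\subsection{Gale duality}
Inner products are linear in the first argument. We write $x\cdot y$ for the standard one, and $\PD(V)$ for the convex cone of inner products on a $\KK$-vector space $V$.

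\begin{definition}[Gale dual]
A \emph{Gale dual} of $f\in\KK^{n\times m}$ is a surjective linear map $v\colon\KK^m\to V$ with $\ker v=(\ker f)^\perp$. We put $v_j=v(e_j)$.
\end{definition}

If $f$ is real, then its rows span $(\ker f)^\perp$. In this case vectors $v_1,\dots,v_m$ that span $V$ define a Gale dual if and only if
\begin{equation}\label{eq:gale}
\sum_{j=1}^m f_j\otimes v_j=0\qquad\text{and}\qquad \rk f+\dim V=m .
\end{equation}

\section{Algebraic statistics preliminaries}\label{sec:statistics}

Let $\Gcal$ be a DAG on $\{1,\dots,m\}$, and let $\pa(i)$ be the set of parents of $i$. The model on $\Gcal$ consists of the distributions of random vectors $y$ satisfying
\[
y_i=\sum_{j\to i}\lambda_{ij}y_j+\varepsilon_i ,
\]
where the $\varepsilon_i$ are independent centred Gaussians with variances $\omega_i>0$. We collect the weights at $i$ in the vector $\lambda_i=\sum_{j\to i}\lambda_{ij}e_j$ of the coordinate subspace $\KK^{\pa(i)}\subseteq\KK^m$. By acyclicity, the vectors $e_i-\lambda_i$ form a basis of $\KK^m$.

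A \emph{$\Lambda$-MLE} given $f$ is a choice of weights minimising each residual norm $\|f(e_i-\lambda_i)\|$. Equivalently, it solves the normal equations
\begin{equation}\label{eq:normal}
f(e_i-\lambda_i)\cdot f_j=0\qquad\text{for all edges } j\to i .
\end{equation}
The solutions at different vertices can be chosen independently. Those at $i$ form the affine space
\[
\lambda_i^++K_i,\qquad\text{where } K_i=\ker f\cap\KK^{\pa(i)}\text{ and }\lambda_i^+\perp K_i .
\]
An MLE given $f$ exists if and only if $f_i\notin\langle f_j:j\to i\rangle$ for every vertex $i$. In that case the MLEs consist of a $\Lambda$-MLE together with the variances $\omega_i=\frac1n\|f(e_i-\lambda_i)\|^2$; see \cite{MRS} and \cite[Section~3.2]{BHRS}.

As in \cite{BHRS} we assume $n\geq m$, which can be achieved by repeating the observations. A matrix $f'$ satisfying \eqref{eq:perturbation} is a \emph{perturbation} of $f$ \cite[Definition~5.2]{BHRS}. We identify a stabilisation with its perturbation, and write $X_f$ for the space of perturbations with the Euclidean topology. We need nothing about complete collineations beyond \eqref{eq:perturbation}.

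The conditions \eqref{eq:perturbation} are equivalent to
\begin{equation}\label{eq:existential}
f^*f'=0,\qquad f'f^*=0,\qquad g(f+f')=I\ \text{ for some matrix } g .
\end{equation}
Adding the normal equations for $f$ and for $f+f'$, and taking real and imaginary parts, we obtain a real polynomial system whose solution set projects onto $\Ecal_f$. Thus $\Ecal_f$ is semialgebraic, and its non-emptiness for integer samples is a problem in $\exists\RR$.

\section{From sample stabilisations to inner products}\label{sec:inner}

Fix a Gale dual $v\colon\KK^m\to V$ of $f$, and let $k=\dim V$. By \eqref{eq:perturbation}, the perturbations of $f$ are the maps $f'=\varphi\circ v$ with $\varphi\colon V\to(\im f)^\perp$ injective. Each determines an inner product
\[
Q(x,y)=\varphi(x)\cdot\varphi(y)
\]
on $V$. Every inner product arises, because $\dim(\im f)^\perp\geq k$. If $f$ is square, then $\varphi$ is an isomorphism, and the polar decomposition gives a homeomorphism
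\begin{equation}\label{eq:polar}
X_f\cong \PD(V)\times U_k
\end{equation}
whose first component is $Q$. The next lemma restates the test of \cite[Proposition~6.1]{BHRS} in these terms.

\begin{lemma}[Exactness]\label{lem:exact}
Let $\lambda$ be a $\Lambda$-MLE given $f$, and let $f'$ be a perturbation with inner product $Q$. Then $\lambda$ is the $\Lambda$-MLE given $f+f'$ if and only if
\begin{equation}\label{eq:exact}
Q\bigl(v_i-v(\lambda_i),\,v_j\bigr)=0\qquad\text{for all edges } j\to i .
\end{equation}
\end{lemma}

\begin{proof}
The images of $f$ and $f'$ are orthogonal, so
\begin{equation}\label{eq:gram}
(f+f')(x)\cdot(f+f')(y)=f(x)\cdot f(y)+Q\bigl(v(x),v(y)\bigr).
\end{equation}
Take $x=e_i-\lambda_i$ and $y=e_j$, and use \eqref{eq:normal}.
\end{proof}

We call $Q$ \emph{exact} if \eqref{eq:exact} holds for some $\Lambda$-MLE given $f$. The equations are unchanged when $Q$ is rescaled, which shows that $\Ecal_f\subseteq\Lcal_f$.

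\begin{example}[Exact and inexact stabilisations of one sample]\label{ex:five}
On $\Pcal_5$, take $f_1=f_3=f_5=e_1$ and $f_2=f_4=e_2$. An MLE exists. The Gale dual has basis $v_1,v_2,v_3$, with $v_4=-v_2$ and $v_5=-v_1-v_3$. The $\Lambda$-MLEs are
\[
(\lambda_{21},\lambda_{23},\lambda_{43},\lambda_{45})=(t,-t,t',-t').
\]
Equations \eqref{eq:exact} say that the $Q$-orthogonal projection of $v_2$ onto $\langle v_1,v_3\rangle$ equals both $t(v_1-v_3)$ and $-t'(v_1+2v_3)$. This forces $t=t'=0$. Hence a stabilisation is exact if and only if $Q(v_2,v_1)=Q(v_2,v_3)=0$.
\end{example}

\begin{remark}[Variances]
Our results concern edge weights because the variances cannot all be preserved. By \eqref{eq:gram}, an exact stabilisation increases $\omega_i$ by $\frac1n\|f'(e_i-\lambda_i)\|^2$. Unless $f'=0$, this is positive for some vertex $i$. The criterion in \cite[Theorem~1.1(b)]{BHRS} accounts for the variances at child vertices only.
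\end{remark}

\begin{lemma}[Induced subgraphs]\label{lem:induced}
Let $\Hcal$ be an induced subgraph of $\Gcal$. Let $f$ be a square sample for $\Hcal$ that has an MLE, and let $g=f\oplus I$ be its block diagonal extension to $\Gcal$. Then $g$ has an MLE, $X_g^{\ex}$ is homeomorphic to $X_f^{\ex}$, and $\Ecal_g$ is obtained from $\Ecal_f$ by giving weight zero to the new edges.
\end{lemma}

\begin{proof}
The new columns are orthonormal and orthogonal to the old ones. Hence $g$ has an MLE, and its perturbations are the matrices $f'\oplus0$ with $f'\in X_f$. For any sample $Y$ on $\Hcal$, weights $\lambda$ solve the normal equations for $Y$ if and only if their extension by zero solves those for $Y\oplus I$. Apply this to $Y=f+f'$ and to $Y=f$.
\end{proof}

\section{Stabilisations on alternating paths}\label{sec:paths}

In this section we prove Theorems~\ref{thm:sets} and~\ref{thm:spaces}. We put the equations defining $T_A$ into a normal form in Section~\ref{subsec:blocks}. We build a sample from the normal form in Section~\ref{subsec:sample} and find its exact stabilisations in Section~\ref{subsec:solve}.

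\subsection{Block systems}\label{subsec:blocks}

\begin{definition}[Block system]
A \emph{block system} has unknowns $(t_b,\beta_b,\gamma_b)\in\KK\times\RR_{>0}^2$ for $b=1,\dots,B$, and finitely many equations of the form
\begin{equation}\label{eq:block}
\sum_{b=1}^B\bigl(\kappa_{b1}\beta_b+\kappa_{b2}\gamma_b+\kappa_{b3}t_b\beta_b+\kappa_{b4}t_b\gamma_b\bigr)=0
\end{equation}
with real coefficients.
\end{definition}

\begin{lemma}\label{lem:blocks}
For every polynomial matrix $A(z)$ there is a block system whose solution set is homeomorphic to $T_A\times\RR^N$ for some $N$. Under this homeomorphism each $t_b$ is one of the coordinates $z_a$, and each $z_a$ occurs. If $A$ has integer coefficients, then so does the block system, and it can be computed in polynomial time when the degree of $A$ is bounded.
\end{lemma}

\begin{proof}
Let $D\geq1$ bound the degrees of the entries of $A$. For each unknown $y_j$ and each monomial $\mu\neq1$ of degree at most $D$, introduce two positive unknowns $y_{j,\mu}^+$ and $y_{j,\mu}^-$. Write $y_{j,\mu}=y_{j,\mu}^+-y_{j,\mu}^-$ and $y_{j,1}=y_j$. Allow $z\in\KK^d$, and impose
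\[
y_{j,z_a\mu}=z_a\,y_{j,\mu}\qquad\text{whenever }\deg\mu<D .
\]
The equations with $\mu=1$ force $z$ to be real. Together the equations say that $y_{j,\mu}=\mu(z)y_j$. We can therefore write $A(z)y=0$ as a linear system in the $y_{j,\mu}$ with constant coefficients. Collecting all positive unknowns in a vector $\eta$, we have obtained a system
\[
(A_0+z_1A_1+\dots+z_dA_d)\,\eta=0
\]
with real matrices $A_a$. Its solutions are parametrised homeomorphically by a point of $T_A$ and the arbitrary positive numbers $\min(y_{j,\mu}^+,y_{j,\mu}^-)$.

Now take one block for each pair $(a,j)$, where $a$ indexes a coordinate of $z$ and $j$ indexes a coordinate of $\eta$. Impose
\[
\beta_{aj}=\beta_{11},\qquad t_{aj}\beta_{aj}=t_{a1}\beta_{a1},\qquad \gamma_{aj}=\gamma_{1j}.
\]
These equations say that $t_{aj}=z_a$ and $\gamma_{aj}=\eta_j$ for some $z$ and $\eta$, and that the $\beta_{aj}$ have a common positive value, which is arbitrary. Since $z_a\eta_j=t_{aj}\gamma_{aj}$, the system for $(z,\eta)$ consists of equations of the form \eqref{eq:block}. The last claim is clear from the construction.
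\end{proof}

\subsection{A sample from a block system}\label{subsec:sample}

We construct the sample and its Gale dual together.

\begin{construction}\label{con:sample}
Fix a block system. Let $V$ have a basis consisting of four vectors $u_b,s_b,p_b,w_b$ for each block $b$ and one vector $q_\ell$ for each equation $\ell$. We build a DAG $\Hcal$ from three kinds of components, and give each vertex $j$ a column $f_j$ and a vector $v_j\in V$. A \emph{new} vector is a standard basis vector of $\RR^n$ that has not been used before.

\smallskip
\emph{Multipliers.} For each block take a copy of $\Pcal_7$ and six new vectors $a_1,\dots,a_6$. Omitting the index $b$, we assign
\[
\begin{array}{c|ccccccc}
j&1&2&3&4&5&6&7\\ \hline
f_j&a_1&a_2+a_3&a_3&a_4&a_3&a_3+a_5&a_6\\
v_j&u&p&p+s&w&p-s-u&p&w
\end{array}
\]

\smallskip
\emph{Adders.} Let $C=\{u_1,p_1,\dots,u_B,p_B\}$. For an equation $\ell$ as in \eqref{eq:block}, define vectors $x_{\ell,c}\in V$ for $c\in C$ by
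\[
x_{\ell,u_b}=2\kappa_{b1}u_b+\kappa_{b2}(p_b-u_b)-2\kappa_{b3}w_b,\qquad
x_{\ell,p_b}=(4\kappa_{b3}-\kappa_{b4})w_b .
\]
Take $2B+1$ disjoint edges, and give each of their vertices a new vector as its column. For each $c\in C$, one edge has the vector $c$ at its parent and $q_\ell-x_{\ell,c}$ at its child. The last edge has $\sum_{c\in C}c$ at its parent and $q_\ell$ at its child.

\smallskip
\emph{Balancing vertices.} For each basis vector $c$ of $V$ other than $s_1,\dots,s_B$, take an isolated vertex with vector $c$ and column
\[
-\sum_j c^*(v_j)\,f_j .
\]
Here $c^*$ is the coordinate function of $c$, and $j$ runs over the vertices of the multipliers and adders.

\smallskip
We take $n$ to be the number of vertices of $\Hcal$. This provides enough new vectors and makes $f$ square.
\end{construction}

\begin{lemma}\label{lem:sample}
In Construction~\ref{con:sample}, the vectors $v_j$ define a Gale dual of $f$, and an MLE given $f$ exists. The $\Lambda$-MLEs are the weights $\lambda(t)$, for $t\in\KK^B$, that vanish on the adders and are given on the $b$-th multiplier by
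\[
(\lambda_{21},\lambda_{23},\lambda_{43},\lambda_{45},\lambda_{65},\lambda_{67})=(0,1,t_b,-t_b,1,0).
\]
\end{lemma}

\begin{proof}
The $v_j$ span $V$, so we check \eqref{eq:gale}. The basis vector $s_b$ occurs only at vertices $3$ and $5$ of its multiplier, and its coefficient in $\sum f_j\otimes v_j$ is $a_3-a_3=0$. The coefficient of any other basis vector is cancelled by its balancing vertex. If the multipliers and adders have $m_0$ vertices in total, then $\rk f=m_0-B$. There are $\dim V-B$ balancing vertices, so $\Hcal$ has $\rk f+\dim V$ vertices, as required.

In a multiplier or an adder, no column lies in the span of the columns of its parents. The columns of the balancing vertices are non-zero. Indeed, those for $u_b$, $p_b$ and $w_b$ involve $a_1$, $a_2$ and $a_4$ respectively, and the one for $q_\ell$ involves the column of the last child in its adder. Hence an MLE exists. The weights are read off from \eqref{eq:normal}, since the new vectors are orthonormal.
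\end{proof}

\subsection{Which stabilisations are exact?}\label{subsec:solve}

\begin{lemma}[The multiplier]\label{lem:multiplier}
Fix a multiplier and an inner product $Q$ on $V$. Put $\beta=Q(u,u)$ and $\gamma=Q(s,s)$. The equations \eqref{eq:exact} on its six edges, with parameter $t$, are equivalent to
\begin{equation}\label{eq:entries}
\begin{aligned}
Q(s,u)&=0,& Q(p,s)&=-\gamma,& Q(p,u)&=\beta+2\gamma,\\
Q(w,s)&=t(\beta+4\gamma),\quad& Q(w,u)&=-t(\beta+4\gamma),\quad& Q(w,p)&=-2t\gamma .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The vectors $v_i-v(\lambda_i)$ at the children $2$, $6$ and $4$ are $-s$, $s+u$ and $w-t(2s+u)$ respectively. The equations at vertex $2$ are
\[
Q(s,u)=0,\qquad Q(s,p+s)=0,
\]
which are the first two equations of \eqref{eq:entries}. Those at vertex $6$ are
\[
Q(s+u,p-s-u)=0,\qquad Q(s+u,w)=0 .
\]
Given the previous ones, they say that $Q(p,u)=\beta+2\gamma$ and $Q(w,u)=-Q(w,s)$.

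At vertex $4$, the vector $w-t(2s+u)$ must be orthogonal to $v_3-v_5=2s+u$ and to $v_3=p+s$. Given the previous equations, this says that
\[
Q(w,s)=t(\beta+4\gamma),\qquad Q(w,p)+Q(w,s)=t(\beta+2\gamma). \qedhere
\]
\end{proof}

Thus $\beta$, $\gamma$, $t\beta$ and $t\gamma$ are linear combinations of entries of $Q$ that do not involve $s$. This matters because $s$ cannot be used at any other vertex without destroying the relation $f_3=f_5$, on which the freedom in $t$ depends.

\begin{proposition}[Block systems as exactness conditions]\label{prop:realise}
Let $\Scal$ be the solution set of a block system, and let $f$ be the sample from Construction~\ref{con:sample}. Then
\[
\Ecal_f=\{\lambda(t):(t,\beta,\gamma)\in\Scal\},
\]
and $X_f^{\ex}$ is homeomorphic to $\Scal\times\RR^N\times U_k$ for some $N$, where $k=\dim V$.
\end{proposition}

\begin{proof}
Suppose that $Q$ and $t$ satisfy \eqref{eq:entries} for every block. Then
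\[
Q(x_{\ell,u_b},u_b)+Q(x_{\ell,p_b},p_b)
=2\bigl(\kappa_{b1}\beta_b+\kappa_{b2}\gamma_b+\kappa_{b3}t_b\beta_b+\kappa_{b4}t_b\gamma_b\bigr),
\]
and each term on the left is a polynomial in $(t_b,\beta_b,\gamma_b)$. The equations \eqref{eq:exact} on the adder for $\ell$ are
\begin{equation}\label{eq:adder}
Q(q_\ell,c)=Q(x_{\ell,c},c)\qquad\text{for } c\in C,
\end{equation}
together with $\sum_{c\in C}Q(q_\ell,c)=0$. Given \eqref{eq:adder}, the latter is equation $\ell$ of the block system. Hence $Q$ and $\lambda(t)$ satisfy \eqref{eq:exact} if and only if $(t,\beta,\gamma)\in\Scal$ and the equations \eqref{eq:entries} and \eqref{eq:adder} hold. The point $(t,\beta,\gamma)$ is a continuous function of the exact inner product $Q$, since $t_b=-Q(w_b,p_b)/(2\gamma_b)$.

We now describe the exact inner products over a given point of $\Scal$. Order the basis of $V$ so that the $2B$ vectors $u_b,s_b$ come first. In the leading $2B\times2B$ block of $Q$, the diagonal is prescribed and positive, and the entries at $(u_b,s_b)$ are zero. Outside this block, \eqref{eq:entries} and \eqref{eq:adder} prescribe some off-diagonal entries, each once up to Hermitian symmetry, as continuous functions on $\Scal$. They prescribe no diagonal entry. By Sylvester's criterion, the positive definite matrices with these entries are parametrised by three independent choices:
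\begin{enumerate}[(i)]
\item the leading block rescaled to have unit diagonal, which can be any positive definite matrix with unit diagonal and zeros at the positions $(u_b,s_b)$;
\item the unprescribed off-diagonal entries outside the leading block, which are arbitrary;
\item the ratios $\Delta_j/\Delta_{j-1}$ of leading principal minors for $2B<j\leq k$, which are arbitrary positive numbers and determine the remaining diagonal entries in turn.
\end{enumerate}
Each choice ranges over a non-empty open convex subset of a real affine space, and this subset does not depend on the point of $\Scal$. The parametrisation and its inverse are continuous, also in the point of $\Scal$. So every point of $\Scal$ occurs, and the exact inner products form a space homeomorphic to $\Scal\times\RR^N$. We conclude by Lemma~\ref{lem:exact} and \eqref{eq:polar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
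Choose $A$ by Lemma~\ref{lem:linear} and a block system by Lemma~\ref{lem:blocks}, and apply Construction~\ref{con:sample}. By Proposition~\ref{prop:realise}, the set $\Ecal_f$ is the image of $Z$ under a map whose coordinates are $0$, $1$ or $\pm z_a$. Every $z_a$ occurs, so this affine map is injective.

Each component of $\Hcal$ is a copy of $\Pcal_7$, an edge or a vertex. If there are $h$ components, place them on consecutive vertices of $\Pcal_{8h-1}$, starting at the positions $1,9,17,\dots$. This makes $\Hcal$ an induced subgraph, and Lemma~\ref{lem:induced} transfers the sample to the path. Every step preserves integrality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spaces}]
The sample just constructed has $X_f^{\ex}\cong T_A\times\RR^N\times U_k$ for some $N$ and $k$. The second statement of Lemma~\ref{lem:linear} now gives (a).

Membership in $\exists\RR$ was noted after \eqref{eq:existential}. For hardness, take quadratic integer polynomials $g_1,\dots,g_l$, and let $A$ be the single column with these entries. The resulting integer sample is computed in polynomial time. It has an exact stabilisation if and only if the $g_i$ have a common real zero. This proves (b).

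For (c), apply the construction to $Z=\{\theta\}$, which is defined by an integer polynomial equation and an isolating interval with rational endpoints.
\end{proof}

\section{When is every stabilisation exact?}\label{sec:every}

We first treat a fixed sample, and then all samples on a fixed graph.

\subsection{A criterion for samples}

\begin{proof}[Proof of Theorem~\ref{thm:every}(a)]
Fix a child $i$. Put $M=v(\KK^{\pa(i)})$, and consider the affine subspace $M'=v(\lambda_i^++K_i)$ of $M$. The equations \eqref{eq:exact} at $i$ have a solution $\lambda_i\in\lambda_i^++K_i$ if and only if the $Q$-orthogonal projection of $v_i$ onto $M$ lies in $M'$.

If $v_i\in M$, this projection is $v_i$ for every $Q$. If $v_i\notin M$, it takes every value $x\in M$ as $Q$ varies, because $v_i-x$ can be made orthogonal to $M$. Hence the equations at $i$ are solvable for all $Q$ if and only if $M'=M$ or $v_i\in M'$. We identify these conditions with \eqref{eq:split} and \eqref{eq:row}.

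Let $r_1$ and $r_2$ be the dimensions of the two spans in \eqref{eq:split}. The map $v$ is injective on $\ker f$, so
\[
\dim M'=\dim K_i=|\pa(i)|-r_1 .
\]
The kernel of $v$ is $\im f^*$, whose intersection with $\KK^{\pa(i)}$ has dimension $\rk f-r_2$. Thus
\[
\dim M=|\pa(i)|-\rk f+r_2 .
\]
So $M'=M$ if and only if $r_1+r_2=\rk f$, which is \eqref{eq:split}.

Next, $v_i\in M'$ means that $e_i-\lambda_i^+-x\in(\ker f)^\perp$ for some $x\in K_i$. Both $e_i$ and $\lambda_i^+$ are orthogonal to $K_i$, so taking the inner product with $x$ gives $x=0$. Hence $v_i\in M'$ is equivalent to \eqref{eq:row}.
\end{proof}

For integer samples both conditions can be tested in polynomial time. For stars the criterion takes a simple form. It settles the case raised at the end of \cite[Section~9.2]{BHRS}, and shows that dependencies among the parents play no role there.

\begin{corollary}[Linear regression]
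Let $\Gcal$ have the edges $j\to m$ for $j<m$, and no others. If $f_m$ is a non-zero vector in $\langle f_1,\dots,f_{m-1}\rangle$, then no stabilisation of $f$ is exact. Otherwise every stabilisation is exact.
\end{corollary}

\begin{proof}
In the second case \eqref{eq:split} holds. In the first case $e_m-\lambda_m^+$ is a non-zero vector of $\ker f$, so \eqref{eq:row} fails and $v_m\notin M'$. Since $f_m\neq0$, some vector of $\ker v=\im f^*$ has non-zero last entry, so $v_m\in M$. The projection of $v_m$ onto $M$ therefore misses $M'$ for every $Q$.
\end{proof}

\subsection{A criterion for graphs}

\begin{proof}[Proof of Theorem~\ref{thm:every}(b) and (c)]
Suppose that each child is adjacent to all other vertices. Choose a topological order in which the vertices without parents come first. The parents of a child are then all the earlier vertices. If an MLE given $f$ exists, the last non-zero entry of a vector in $\ker f$ cannot be at a child. Thus $\ker f$ is supported on the vertices without parents, and $\ker f=K_i$ for every child $i$. It follows that \eqref{eq:row} holds, that is, $v_i=v(\lambda_i^+)$. So $\lambda^+$ satisfies \eqref{eq:exact} for every $Q$, which proves (b).

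Now suppose that a child $i$ is not adjacent to a vertex $l\neq i$, and let $a$ be a parent of $i$. Put $f_l=e_a+e_i$ and $f_j=e_j$ for $j\neq l$. The kernel of $f$ is spanned by $e_a+e_i-e_l$. None of $a,i,l$ has both of the others as parents, so an MLE exists. The columns of $i$ and its parents are orthonormal, so every $\Lambda$-MLE has $\lambda_i=0$. The Gale dual is one-dimensional, with $v_a=v_i\neq0$. Therefore $Q(v_i,v_a)>0$ for all $Q$, and \eqref{eq:exact} fails at the edge $a\to i$. This proves (c).
\end{proof}

\section{Estimates in the limit}\label{sec:limit}

We now prove Theorem~\ref{thm:limit}. In this section the Gale dual is the orthogonal projection $v\colon\KK^m\to V=\ker f$, so $v$ is the identity on each $K_i$. We begin with a description of the limit that is familiar from the method of weighting in least squares \cite{VanLoan}.

\begin{lemma}\label{lem:limit}
Let $f'$ be a perturbation with inner product $Q$. The limit of the $\Lambda$-MLE given $f+\epsilon f'$ is the unique $\Lambda$-MLE $\lambda$ given $f$ such that
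\begin{equation}\label{eq:limit}
Q\bigl(v(e_i-\lambda_i),x\bigr)=0\qquad\text{for all vertices $i$ and all } x\in K_i .
\end{equation}
\end{lemma}

\begin{proof}
By \cite[Proposition~8.1]{BHRS}, the limit exists and is a $\Lambda$-MLE given $f$. Since $f$ vanishes on $K_i$, the normal equations and \eqref{eq:gram} show that the $\Lambda$-MLE given $f+\epsilon f'$ satisfies \eqref{eq:limit} for each $\epsilon\neq0$. Hence so does the limit. Two solutions differ at $i$ by a vector of $K_i$ that is $Q$-orthogonal to $K_i$, so they agree.
\end{proof}

Write $L(Q)$ for this limit. It solves a non-singular linear system, so $L$ is a continuous semialgebraic map from $\PD(V)$ onto $\Lcal_f$. It is invariant under rescaling $Q$.

We use three standard facts from \cite{Hu}. A finite-dimensional, locally contractible metric space is an absolute neighbourhood retract (ANR). An ANR has an open cover such that any two maps into it that are close with respect to the cover are homotopic. A non-empty ANR is contractible if every map from a sphere into it is null-homotopic.

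\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We construct approximate sections of $L$. For a $\Lambda$-MLE $\mu$ given $f$, let
\[
\delta(Q,\mu)=\max_i\ \max_{x\in K_i,\ \|x\|\leq1}\bigl|Q\bigl(v(e_i-\mu_i),x\bigr)\bigr| .
\]
This function is continuous, is convex in $Q$, and vanishes when $\mu=L(Q)$. Let $\mathcal C$ be the convex set of inner products with $Q(x,x)\geq\|x\|^2$ for all $x\in V$. For $Q\in\mathcal C$ and $x=L(Q)_i-\mu_i\in K_i$, equation \eqref{eq:limit} gives
\[
\|x\|^2\leq Q(x,x)=Q\bigl(v(e_i-\mu_i),x\bigr)\leq\delta(Q,\mu)\,\|x\| .
\]
Therefore
\begin{equation}\label{eq:close}
\max_i\|L(Q)_i-\mu_i\|\leq\delta(Q,\mu).
\end{equation}

Let $\psi\colon S\to\Lcal_f$ be a continuous map from a sphere, and let $\rho>0$. By rescaling, for each $y\in S$ we can choose $Q_y\in\mathcal C$ with $L(Q_y)=\psi(y)$. The open sets $\{y':\delta(Q_y,\psi(y'))<\rho\}$ cover $S$. Average the $Q_y$ using a partition of unity subordinate to a finite subcover. By convexity, this gives a continuous map $\sigma\colon S\to\mathcal C$ with $\delta(\sigma(y),\psi(y))<\rho$ for all $y$.

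By \eqref{eq:close}, the map $L\circ\sigma$ is within $\rho$ of $\psi$. It is null-homotopic in $\Lcal_f$, because $\mathcal C$ is convex. The set $\Lcal_f$ is semialgebraic, hence an ANR. Since $\psi(S)$ is compact, $L\circ\sigma$ is homotopic to $\psi$ when $\rho$ is small enough. Thus $\psi$ is null-homotopic, and $\Lcal_f$ is contractible.
\end{proof}

\section{Outlook}\label{sec:outlook}

The later terms of a complete collineation are defined only on subspaces of $\ker f$. To obtain a perturbation one extends them by zero on a complement of $\ker f$, and \eqref{eq:perturbation} fixes this complement to be the orthogonal one. The restrictions on $\Ecal_f$ in Theorem~\ref{thm:sets} all come from that choice.

\begin{proposition}[Varying the complement]
Let $\lambda$ be any $\Lambda$-MLE given a sample $f$ on a DAG. There is a matrix $f'$ with $\im f'\perp\im f$ and $\ker f\oplus\ker f'=\KK^m$ such that $\lambda$ is the unique $\Lambda$-MLE given $f+f'$.
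\end{proposition}

\begin{proof}
Consider the basis $x_i=e_i-\lambda_i$ of $\KK^m$. Choose $J$ such that the $f(x_j)$ with $j\in J$ form a basis of $\im f$. Let $f'$ vanish on these $x_j$ and send the other $x_i$ to orthonormal vectors in $(\im f)^\perp$. Then $\ker f'$ is a complement of $\ker f$, and $f+f'$ is injective.

If $j\to i$, acyclicity shows that $e_j$ is a combination of vectors $x_l$ with $l\neq i$. Hence $f'(x_i)\cdot f'(e_j)=0$. So $\lambda$ solves the normal equations for both $f$ and $f'$. As their images are orthogonal, it solves those for $f+f'$.
\end{proof}

With a free choice of complement every estimate can be selected, and so none is preferred. With the orthogonal complement, it remains to locate the boundary between simple and universal behaviour. By Lemma~\ref{lem:induced}, the conclusion of Theorem~\ref{thm:sets} holds for any family of DAGs whose induced subgraphs include arbitrarily large disjoint unions of copies of $\Pcal_7$.

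\begin{question}
Which families of DAGs, closed under taking induced subgraphs, realise every semialgebraic set as a set $\Ecal_f$, up to affine isomorphism?
\end{question}

\end{document}
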